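# Probabilistic and Team PFIN-type Learning: Team Size and Unprovability in Peano Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambainis proved that, in Popperian finite learning, a probabilistic machine can always be replaced by a team of deterministic machines with the same success ratio. We determine how large this team has to be. For success probability $1/n$ and large $n$, its least size lies between $F_{\epsilon_0}(n-3)$ and $F_{\epsilon_0}(n-2)$, where $F_\alpha$ is the fast-growing hierarchy.

We deduce that Ambainis's theorem cannot be proved in Peano arithmetic and is equivalent to the 1-consistency of that theory. Its restriction to probabilities above $p_0$ is provable by $\Sigma_m$-induction if and only if $p_0>1/(m+3)$.

The same methods answer Ambainis's question about the density of the probability hierarchy. They also give a short statement about colourings of finite trees that is independent of Peano arithmetic.

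## 1 Introduction

In inductive inference, a machine is shown the values of a recursive function and has to find a program for it [13]. In finite learning (FIN) it has one attempt. In Popperian finite learning (PFIN), every program that it outputs must also compute a total function.

There are two standard ways of allowing failure. A probabilistic machine has to succeed with probability $p$. A team of $N$ deterministic machines has to contain $k$ successful members. Choosing a random member turns a team into a probabilistic machine with $p=k/N$. The converse is a derandomization problem.

Work on this problem goes back to Freivalds [11]. For $p\ge 1/2$, small explicit teams suffice [8, 11]. Below $1/2$ the size of the team matters more. For example, Daley and Kalyanasundaram [7] found infinitely many team sizes of different power at the ratio $2/5$.

Ambainis [2] settled the existence question for PFIN. He showed that the probabilities at which the learning power changes form a set of order type $\epsilon_0$, in decreasing order. By transfinite induction over this set, he proved that every rational $p$ is matched by some team of ratio $p$. We call this the *team theorem*. His proof gives no explicit bound on the team. He also asked how dense the hierarchy is, and suggested an exponential bound for its gaps ([2, Section 6], [3, Question 1]).

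In this paper, we determine both the cost and the logical strength of the team theorem. Let $\tau(p)$ be the size of the smallest matching team. We prove that
$$F_{\epsilon_0}(n-3)\le \tau(1/n)\le F_{\epsilon_0}(n-2)$$
for all large $n$ (Theorem 3). The reciprocal of the longest gap of the hierarchy in $[\frac1{n+1},\frac1n]$ obeys the same bounds (Theorem 5).

Our main result is that the team theorem is equivalent to the 1-consistency of Peano arithmetic, PA (Theorem 6). Hence the transfinite induction in [2] cannot be replaced by any argument within PA. We also find the exact probability at which each level of induction stops being sufficient. The first such point is $1/4$, where the team size ceases to have a primitive recursive bound (Theorem 4).

The result has a form that does not mention learning. Call a set of vertices of a finite rooted tree *fork-free* if none of its members has two incomparable descendants in the set. An *$(N:k)$-colouring* is a list of $N$ fork-free sets that cover every vertex at least $k$ times. (This is the fractional version of a subcolouring [1] of the ancestor graph.) The following statement is true and unprovable in PA.

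> **COL.** For every $n$ there is a $k$ such that every tree having an $(nl:l)$-colouring for some $l$ has an $(nk:k)$-colouring.

The closest earlier work is that of Erickson, Nivasch and Xu [9] on fusible numbers, continued in [6]. They proved that the gaps between fusible numbers beyond $n$ are at most $1/F_{\epsilon_0}(n-7)$, and derived statements independent of PA. The binary case of Ambainis's recurrence, written for $1/p-1$, is the rule generating the fusible numbers. Their theorem therefore implies one half of our density theorem with a weaker shift, and our Lemma 6 extends the idea behind their recursive algorithm. The connection with team size, the matching upper bound and the exact thresholds require new arguments.

Unlike the Paris–Harrington principle [18], the team theorem was not designed to be unprovable. Unlike the set-theoretic independence of learnability in [4], it is a statement of arithmetic about programs.

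## 2 Technical preliminaries

### 2.1 Notations

We write $(t)_+$ for $\max(t,0)$ and $F^{(i)}$ for the $i$-th iterate of $F$. Probabilities and other numerical parameters are rational. Trees are finite and rooted. The tree $\langle T_1,\dots,T_s\rangle$ consists of a root with subtrees $T_1,\dots,T_s$.

### 2.2 Probabilistic and team learning

A learning machine reads $f(0),f(1),\dots$ and issues at most one program, its *conjecture*. It learns $f$ if the conjecture computes $f$. It is *Popperian* if all its conjectures, on all inputs and for all coin tosses, compute total functions.

A set $U$ of recursive functions belongs to $\mathrm{PFIN}\langle p\rangle$ if some Popperian machine with a fair coin learns each $f\in U$ with probability at least $p$. It belongs to $[k,N]\mathrm{PFIN}$ if there are $N$ deterministic Popperian machines such that each $f\in U$ is learned by at least $k$ of them. Without the Popperian requirement we get $[k,N]\mathrm{FIN}$.

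**Definition 1.** $\tau(p)$ is the least $N$ such that $\mathrm{PFIN}\langle p\rangle\subseteq[k,N]\mathrm{PFIN}$ for some $k\ge pN$.

### 2.3 Ordinals and fast-growing functions

Ordinals are below $\epsilon_0$ and are given in Cantor normal form. Products are written so that $\omega\cdot2=\omega+\omega$, and $\oplus$ is the natural sum. Let $\omega_0=1$ and $\omega_{m+1}=\omega^{\omega_m}$.

Fundamental sequences are given by $(\gamma+\omega^{\beta+1})[M]=\gamma+\omega^\beta M$ and, for a limit $\lambda$, by $(\gamma+\omega^\lambda)[M]=\gamma+\omega^{\lambda[M]}$. The Hardy functions are
$$H_0(M)=M,\qquad H_{\alpha+1}(M)=H_\alpha(M+1),\qquad H_\lambda(M)=H_{\lambda[M]}(M).$$
As in [9], we put $F_\alpha=H_{\omega^\alpha}$ and $F_{\epsilon_0}(n)=F_{\omega_n}(n)$. The function $F_3$ eventually exceeds every elementary function, and $F_\omega$ grows like Ackermann's function.

The *size* of an ordinal is defined by $|0|=0$ and $|\omega^{\alpha_1}+\dots+\omega^{\alpha_s}|=\sum_i(1+|\alpha_i|)$, where $\alpha_1\ge\dots\ge\alpha_s$. From the normal forms,
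$$|\alpha\oplus\beta|=|\alpha|+|\beta|,\qquad|\alpha\beta|\le|\alpha||\beta|,\qquad|\lambda[M]|\le M|\lambda|.$$
We use the following standard facts [5, 10, 15].

- **(H1)** $H_\alpha$ is increasing and $H_\alpha(M)\ge M$.
- **(H2)** Let $\beta\le\alpha$, and let all coefficients occurring hereditarily in $\beta$ be less than $M$. Then $H_\beta(M)\le H_\alpha(M)$. The condition on coefficients holds if $|\beta|<M$.
- **(H3)** $H_{\omega^\gamma(\beta+1)}=H_{\omega^\gamma\beta}\circ F_\gamma$ and $F_{\gamma+1}(M)=F_\gamma^{(M)}(M)$.

### 2.4 Fragments of arithmetic

$I\Sigma_m$ is arithmetic with induction for $\Sigma_m$ formulas. The sentence $1\text{-Con}(\mathcal T)$ says that every $\Sigma_1$ sentence provable in the theory $\mathcal T$ is true. The following results are classical [10, 14, 15, 17, 19]; see also [12].

- **(A1)** For $m\ge1$ and each $\gamma<\omega_m$, $I\Sigma_m$ proves that $F_\gamma$ is total. It does not prove that $F_{\omega_m}$ is total. PA does not prove that $F_{\epsilon_0}$ is total.
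- **(A2)** Over $I\Sigma_1$, totality of $F_{\omega_m}$ is equivalent to $1\text{-Con}(I\Sigma_m)$, and totality of $F_{\epsilon_0}$ is equivalent to $1\text{-Con}(\mathrm{PA})$.
- **(A3)** $I\Sigma_1$ proves (H1)–(H3), read as saying that the smaller side is defined whenever the larger side is.

## 3 Reduction to trees

We first describe the probability hierarchy by colourings. We then show that colourings determine $\tau$. The diagonalization adapts Kummer's tree method [16], and the simulation adapts the allocation of programs in [2, Section 3.6]. We give direct proofs because Section 7 needs them in a weak theory.

### 3.1 Description of the hierarchy

Let $\psi(t_1,\dots,t_s)$ be the unique $t$ with $\sum_i(t_i+1-t)_+=1$. Then
$$\psi(t_1,\dots,t_s)\le t\iff\sum_i(t_i+1-t)_+\le1.\tag{1}$$
The function $\psi$ is nondecreasing, is at least $\max_i t_i$, and commutes with adding a constant to all arguments. Hence raising its arguments by at most $\varepsilon$ raises its value by at most $\varepsilon$.

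The *value* $x(T)$ is $1$ for a single vertex, and
$$x(\langle T_1,\dots,T_s\rangle)=\psi(x(T_1),\dots,x(T_s)).$$
Let $X$ be the set of values of trees. This is the recurrence of [2] written for $x=1/p$, so the probability hierarchy is $\mathcal A=\{1/x:x\in X\}$.

Let $n_k(T)$ be the least $N$ for which $T$ has an $(N:k)$-colouring. For a single vertex it equals $k$.

**Lemma 1.** For $T=\langle T_1,\dots,T_s\rangle$ and an integer $N$,
$$n_k(T)\le N\iff\sum_i(n_k(T_i)+k-N)_+\le k.$$
Thus $n_k(T)=\lceil k\,\psi(n_k(T_1)/k,\dots,n_k(T_s)/k)\rceil$. In particular, $n_k(T)\ge kx(T)$, with equality if $k$ is a common denominator of the values of all subtrees.

**Proof.** Take a colouring with $N$ colours and fix $k$ colours of the root. Each of them occurs in at most one $T_i$. If $a_i$ of them occur in $T_i$, then $n_k(T_i)\le N-k+a_i$ and $\sum a_i\le k$. This gives the inequality.

Conversely, let $a_i=(n_k(T_i)+k-N)_+$ have sum at most $k$. Give the root $k$ colours and reserve $a_i$ of them for $T_i$. Colour $T_i$ with its reserved colours and the $N-k$ colours not used at the root. Since $a_i\le k$, we can permute these colours so that all reserved ones occur at the root of $T_i$. Each reserved colour then forms a chain, so all colours are fork-free in $T$. The remaining assertions follow from (1) by induction. $\Box$

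**Definition 2.** A pair $(k,N)$ *covers* $x\ge1$ if $n_k(T)\le N$ for every tree with $x(T)\le x$. The number $x$ has a *$K$-gap* if $X\cap(x,x+1/K]=\emptyset$.

By Lemma 1, COL says that every positive integer $n$ is covered by some pair $(k,nk)$.

We call the numbers $y+1$ with $y\in X$ *centres*.

**Lemma 2.** Every centre belongs to $X$, and so does every multiple of $1/2$ that is at least $1$. If $z$ is a centre, $t\in X\cap[z-1,z]$ and $s\ge1$ is an integer, then $z-(z-t)/s\in X$. In particular, $z-1/s\in X$.

**Proof.** We have $\psi(1,1)=3/2$ and $\psi(3/2,3/2)=2$. Replacing every leaf by a tree of value $2$ adds $1$ to the value of a tree. This proves the first sentence. For the rest, $z-(z-t)/s=\psi(t,z-1,\dots,z-1)$, with $s-1$ copies of $z-1$. $\Box$

### 3.2 Diagonalization

**Lemma 3.** For each $x\ge1$ there is a Popperian probabilistic machine $L_x$ with the following property. If a $[k,N]\mathrm{FIN}$ team learns every function that $L_x$ learns with probability at least $1/x$, then $(k,N)$ covers $x$.

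**Proof.** Let $e$ encode a tree $T$ with $x(T)\le x$, a number $k$ and a team. We try to attach a string $\sigma_v$ to each vertex $v$. The root gets the one-symbol string $e$.

Given $\sigma_v$, search for the least $j$ such that, within $j$ steps on input $\sigma_v0^j$, at least $k$ members issue conjectures that are seen within $j$ steps to extend $\sigma_v$. If $j$ is found, the $i$-th child of $v$ gets the string $\sigma_v0^ji$, for $i\ge1$.

On reading $f(0)=e$, the machine $L_x$ finds an $(lx(T):l)$-colouring by Lemma 1 and picks a colour uniformly at random. It waits until its input reaches $\sigma_v$ for a vertex $v$ of that colour. The descendants of $v$ of that colour lie on one path from $v$ to a leaf. The conjecture of $L_x$ follows the strings along this path. It prints zeros while a search is pending, and also after the leaf. It is therefore total.

Suppose that $\sigma_u$ is defined and the search at $u$ never ends. Then $L_x$ learns $\sigma_u0^\infty$ whenever it picks a colour of $u$. This has probability at least $1/x(T)\ge1/x$. If $e$ encodes the team in the statement, that team also learns $\sigma_u0^\infty$. So the search does end, a contradiction.

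Hence all searches end. Colour $v$ by the members found in the search at $v$. A member found at $v$ keeps the same conjecture at all descendants of $v$, and incomparable vertices have incompatible strings. This is an $(N:k)$-colouring of $T$. $\Box$

### 3.3 Simulation

**Lemma 4.** If $(k,N)$ covers $x$ and $x$ has a $K_0$-gap for some $K_0$, then $\mathrm{PFIN}\langle1/x\rangle\subseteq[k,N]\mathrm{PFIN}$.

**Proof.** Choose an integer $K\ge K_0x$, and choose $x'>x$ with $\lfloor(K+1)x'\rfloor=\lfloor(K+1)x\rfloor$. If $n_K(T)\le(K+1)x'$, then $x(T)\le x+x/K$. The gap gives $x(T)\le x$, so $n_k(T)\le N$. Define
$$\nu(t)=\max\{n_k(T):n_K(T)\le(K+1)t\}\qquad(1\le t\le x'),$$
and $\nu(t)=0$ for $t<1$. This is a finite step function with jumps at multiples of $1/(K+1)$. On $[1,x']$ its values lie between $k$ and $N$.

For $0\le u\le x'-1$ and $0\le a\le1$, put
$$b(u)=\nu(u+1)-k,\qquad w(u,a)=\max\sum_i(\nu(u+a_i)-b(u))_+,$$
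where the maximum is over finite sequences of numbers $a_i\ge0$ with sum at most $a$.

We claim that $w(u,a)\le k$. Discard the indices with $u+a_i<1$, which contribute nothing. For the others, take a tree $T_i$ attaining $\nu(u+a_i)$, and let $T=\langle T_1,T_2,\dots\rangle$. With $J=\lfloor(K+1)(u+1)\rfloor$ we have
$$n_K(T_i)+K-J<(K+1)a_i.$$
The positive parts of the left sides therefore sum to an integer below $K+1$. By Lemma 1, $n_K(T)\le J$. Hence $n_k(T)\le\nu(u+1)$, and a second use of Lemma 1 proves the claim.

The function $w$ is superadditive in $a$, and so $w(u,0)=0$. It is computable: at most $k$ summands are positive, and in each of them $u+a_i$ can be lowered to a jump of $\nu$.

*Accounting for the probabilistic machine.* Let $L$ be a Popperian probabilistic machine. Give each of its runs a weight equal to $x'$ times its probability. At a string $\sigma$, we consider the conjectures issued on input $\sigma$ within as many steps as $\sigma$ has symbols.

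As $\sigma$ grows, we *register* parts of their weight, starting with none. Let $u$ be $x'$ minus the total registered weight. Let $a\le1$ be the registered weight of conjectures that extend $\sigma$.

The next values of these conjectures split $a$ into finitely many positive parts $a_d$, one for each value $d$ that occurs. These parts are computable since $L$ is Popperian. For other $d$, put $a_d=0$. Call $\sigma d$ *active* if the conjectures considered at $\sigma d$ that extend $\sigma d$ have total weight at least $1$. In that case, register $1-a_d$ more of this weight by a fixed computable rule. The new pair $(u,a)$ is then $(u+a_d-1,1)$. If $\sigma d$ is not active, the new pair is $(u,a_d)$.

*The team.* From the first active string on, the team maintains two conditions:

1. At least $b(u)$ members are free, that is, have issued no conjecture.
2. At least $w(u,a)$ of its programs are assigned to the current string.

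At the first active string, $u=x'-1$ and $k$ members issue programs. This leaves $N-k\ge b(u)$ members free.

Of the programs assigned to $\sigma$, exactly $w(u,a_d)$ are assigned to $\sigma d$. Superadditivity makes this possible. If $\sigma d$ is active, free members issue further programs to bring this number to $k$. The number of members still free is at least
$$b(u)-k+w(u,a_d)\ge\nu(u+a_d)-k=b(u+a_d-1)\ge0.$$
So both conditions persist.

A program prints the string at which it was issued and then follows its assignments, which it can compute. If it is left unassigned, it prints zeros forever. All these programs are total.

Suppose $L$ learns $f$ with probability at least $1/x$. Its correct conjectures have weight at least $x'/x>1$, so all long prefixes of $f$ are active. Each such prefix is extended by $k$ of the at most $N$ programs issued on $f$. Hence $k$ of these programs compute $f$. $\Box$

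## 4 Lower bound

Let
$$g(x)=\inf\{t-x:t\in X,\ t>x\},\qquad G(w,\delta)=\sup\{g(x):w-\delta\le x<w\}.$$
The plan is as follows. In Section 4.1 we move the problem of bounding $g$ from one place to another. In Section 4.2 we mark a well-separated place for each ordinal. In Section 4.3 we move through these places in descending order, roughly squaring the precision at each move. In Section 4.4 we turn a short gap into a tree that defeats small teams.

### 4.1 Technical lemmas: moving gaps

**Lemma 5.** If $n\ge1$ is an integer and $x\ge n$, then $X$ meets $(x,x+2^{-2^{n-1}}]$.

**Proof.** By induction on $n$. For $n=1$, use the multiples of $1/2$.

Let $x\ge n+1$ and $\delta=2^{-2^{n-1}}$. The inductive assumption at $x-1$ gives a centre $z\in(x,x+\delta]$. Put $s=\lfloor1/(z-x)\rfloor\ge1/\delta$. The point $z-1/(s+1)$ belongs to $X$. It exceeds $x$, by at most $1/(s(s+1))\le\delta^2$. $\Box$

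**Lemma 6.** If $z$ is a centre and $z-1+\delta\le w\le z$, then $G(z,\delta)\le G(w,\delta)$. Consequently, $G(z,\delta)\le G(n,\delta)$ whenever $\delta\le1/2$ and $n$ is an integer with $2\le n\le z$.

**Proof.** Let $x=z-\eta$ with $0<\eta\le\delta$. Take the least integer $s\ge1$ such that $x'=z-s\eta<w$. Then $x'\ge w-\delta\ge z-1$.

The map $t\mapsto z-(z-t)/s$ sends $x'$ to $x$. By Lemma 2, it sends the nonempty set $X\cap(x',z]$ into $X$. Hence $g(x)\le g(x')/s\le G(w,\delta)$.

For the second assertion, move from $z$ to $n$ through the multiples of $1/2$. $\Box$

### 4.2 Embedding the ordinals

**Lemma 7.** For every $m\ge1$ there is a strictly increasing map $e_m:\omega_m\to X\cap[m,m+1)$ such that
$$e_m(\alpha+1)-e_m(\alpha)\ge2^{-m-(m+1)|\alpha|}.\tag{2}$$

**Proof.** By induction on $m$. We also ensure that
$$e_m(c)=m+2^{1-m}\Bigl(1-\frac1{c+1}\Bigr)\quad\text{for finite }c.\tag{3}$$
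This gives (2) for finite $\alpha$, since $(c+1)(c+2)/2\le4^c$.

*Base case.* For $m=1$, (3) defines the map, and its values are in $X$ by Lemma 2.

*Inductive case.* For $a<\omega_m$, let $z_a=e_m(a)+1$ and $d_a=z_{a+1}-z_a$. The $z_a$ are centres in $[m+1,m+2)$. For $c\ge1$, put $s=\lceil c/d_a\rceil$ and
$$\phi_{a,c}(t)=z_{a+1}-\frac{d_a+(z_a-t)/s}{c+1}\qquad(m+1\le t\le z_a).$$
This is a contraction towards $z_a$ followed by a contraction towards $z_{a+1}$. By Lemma 2, it sends points of $X$ to points of $X$. Its image lies in
$$\Bigl(z_{a+1}-\frac{d_a}c,\ z_{a+1}-\frac{d_a}{c+1}\Bigr]\subseteq(z_a,z_{a+1}).$$
These intervals are disjoint and occur in the lexicographic order of the pairs $(a,c)$.

Define $e_{m+1}(0)=m+1$ and
$$e_{m+1}(\omega^ac+\gamma)=\phi_{a,c}(e_{m+1}(\gamma))\qquad(\gamma<\omega^a).$$
This is a recursion on the number of terms in the normal form. It is legitimate because $\gamma<\omega^a$ implies $e_{m+1}(\gamma)\le z_a$. The order of the intervals shows that the map is strictly increasing. Since $d_0=2^{-m}$, it satisfies (3).

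For $a>0$, the ordinals $\omega^ac+\gamma$ and $\omega^ac+\gamma+1$ use the same map $\phi_{a,c}$. The reciprocal of its slope is
$$s(c+1)\le\frac{(c+1)^2}{d_a}\le2^{2c+m+(m+1)|a|}\le2^{(m+2)|\omega^ac|}.$$
So (2) for $e_{m+1}$ follows by induction on the number of terms. $\Box$

### 4.3 The descent

Fix $n\ge4$ and put $m=n-2$. For $\alpha<\omega_m$, define
$$w_\alpha=1+\psi(e_m(\alpha),m)=n-\frac{m+1-e_m(\alpha)}2.$$
These are centres in $[n-\frac12,n)$. By (2),
$$w_{\alpha+1}-w_\alpha\ge2^{-n(|\alpha|+1)}.\tag{4}$$
If $s$ is a positive integer with $1/(2s)\le n-w_\alpha$, then
$$w_\alpha-\frac1{2s}=1+\psi\Bigl(e_m(\alpha),m-\frac1s\Bigr)\tag{5}$$
is a centre too.

Let $\delta_j=2^{-2^{j+1}-1}$, so that $\delta_{j+1}=2\delta_j^2$. Call $\alpha$ *$j$-small* if $n(|\alpha|+1)\le2^j$.

**Lemma 8.** If $\alpha$ is $j$-small, $\beta$ is $(j+1)$-small and $\beta<\alpha$, then $G(w_\alpha,\delta_j)\le G(w_\beta,\delta_{j+1})$.

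**Proof.** By (4), both $n-w_\alpha$ and $w_\alpha-w_\beta$ exceed $\delta_j$. Let $x=w_\alpha-\eta$ with $0<\eta\le\delta_j$, and put $s=\lfloor1/(2\eta)\rfloor\ge1/(2\delta_j)$.

By (5), $z=w_\alpha-1/(2s+2)$ is a centre. It satisfies
$$0<z-x\le\frac1{2s(s+1)}\le\delta_{j+1}.$$
Also $z-\frac12\le w_\beta<z$. Lemma 6 now gives $g(x)\le G(z,\delta_{j+1})\le G(w_\beta,\delta_{j+1})$. $\Box$

**Lemma 9.** Let $n\ge4$, $M\ge\max(n-3,12)$ and $V=F_{\omega_{n-3}}(M)$. Then $G(n,2^{1-2^M})\le4^{-V}$.

**Proof.** Follow the computation of $V=H_{\omega_{n-2}}(M)$. It starts with $(\beta_0,M_0)=(\omega_{n-2}[M],M)$. Each stage replaces $(\beta+1,Q)$ by $(\beta,Q+1)$, or $(\lambda,Q)$ by $(\lambda[Q],Q)$. It ends with $(0,V)$.

We slow this computation down in the standard way, replacing stage $i$ by
$$\omega\beta_i+M_i,\quad\omega\beta_i+(M_i-1),\quad\dots,\quad\omega\beta_i.$$
Together these blocks form a descending sequence below $\omega_{n-2}$. Number its members consecutively, starting from $j_0=M-2$. Block $i$ then starts at $j_i$, where $j_{i+1}=j_i+M_i+1$. We claim that
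$$n(2|\beta_i|+M_i+1)\le2^{j_i}.\tag{6}$$

We have $|\beta_0|=n-3+M\le2M$. So for $i=0$ the left side is at most $(M+3)(5M+1)$, which is at most $2^{M-2}$ for $M\ge12$. Further, $|\beta_{i+1}|\le M_i|\beta_i|$ and $M_{i+1}\le M_i+1$. Thus the left side grows by a factor of at most $2^{M_i+1}$ at stage $i$. This proves (6).

Since $|\omega\beta_i|\le2|\beta_i|$, the member numbered $j$ is $j$-small. Lemmas 6 and 8 therefore give, for each member $\alpha$ with number $j$,
$$G(n,2^{1-2^M})\le G(n,\delta_{j_0})\le G(w_\alpha,\delta_j)\le\delta_j.$$
The last inequality holds because $w_\alpha\in X$. In the final block, (6) gives $2^j\ge V$, and so $\delta_j\le4^{-V}$. $\Box$

### 4.4 From short gaps to large teams

The idea of the next lemma is that $k$ programs cannot be shared among $k+1$ branches, whereas probability can.

**Lemma 10.** Let $y\in X$ and $\eta=y+2-x\in(0,\frac12]$. If $g(x-\eta)<1/(k+1)$, then no pair $(k,N)$ with $N\le kx$ covers $x$.

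**Proof.** With $s=\lfloor1/\eta\rfloor$, the point $y+2-1/s$ belongs to $X\cap(x-\eta,x]$. Together with the hypothesis, this gives a tree $T_2$ whose value $t$ satisfies
$$x-\eta<t\le\min\Bigl(x,\ x-\eta+\frac1{k+1}\Bigr).$$
Let $T_1$ consist of a root and $k+1$ copies of a tree $T_0$ of value $y$. Then $x(T_1)=y+1-1/(k+1)$. However, Lemma 1 gives $n_k(T_1)=n_k(T_0)+k\ge k(y+1)$.

Put $T=\langle T_1,T_2\rangle$. We have
$$\Bigl(\eta-\frac1{k+1}\Bigr)_++(t+1-x)\le1,$$
so $x(T)\le x$ by (1). On the other hand, $\eta+(t+1-x)>1$. Hence $n_k(T)\ge k\psi(y+1,t)>kx$. $\Box$

**Theorem 1.** Let $n\ge4$ and $M\ge\max(n-3,12)$. Suppose that either

1. $x=n-2^{-2^M}$, or
2. $M=n-3$ and $x\ge n$.

If $(k,N)$ covers $x$ and $N\le kx$, then $N\ge k>F_{\omega_{n-3}}(M)$.

**Proof.** There is a $y\in X$ with $y+2\ge n$ and $0<\eta=y+2-x\le2^{-2^M}$. In the first case take $y=n-2$. In the second, apply Lemma 5 at $x-2$.

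Let $V=F_{\omega_{n-3}}(M)$. By Lemmas 6 and 9,
$$g(x-\eta)\le G(y+2,2^{1-2^M})\le G(n,2^{1-2^M})\le4^{-V}.$$
If $k\le V$, this is less than $1/(k+1)$, contrary to Lemma 10. The single-vertex tree gives $N\ge k$. $\Box$

## 5 Upper bound

We first show that a tree can be rounded up to an expression of bounded size. This bounds the team in terms of the gap after $x$. We then give these expressions ordinal ranks that increase under rounding. A point of $X$ very close above $x$ yields a long descending sequence of ranks, and the Hardy functions bound its length.

### 5.1 Terms and rounding

**Definition 3.** *Terms* and their values are defined as follows.

1. $\mathbf1$ is a term of value $1$.
2. If $t$ is a term, then $t^\uparrow$ is a term of value $v(t)+1$.
3. Let $t_1,\dots,t_s$ be terms, $s\ge2$, and let $v=1+(\sum_iv(t_i)-1)/s$. If all the *slacks* $q_i=v(t_i)+1-v$ are positive, then $\langle t_1,\dots,t_s\rangle$ is a term of value $v$.

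In the third clause, $\sum q_i=1$ and $v=\psi(v(t_1),\dots,v(t_s))$. By Lemma 2, all values of terms lie in $X$. Conversely, a tree becomes a term of the same value if we delete the subtrees contributing zero to (1) and suppress vertices with one child.

The *size* of a term is its number of nodes. There are at most $4^S$ terms of size at most $S$. Their values have denominators at most $2^S$, since the denominator divides the product of the arities.

We will use the known description
$$X\cap[1,2)=\{2-1/r:r\ge1\}.$$
To verify it, note that every term other than $\mathbf1$ has value at least $3/2$. So a bracket of value below $2$ has the form $\langle t,\mathbf1,\dots,\mathbf1\rangle$, up to order. Its value is $2-(2-v(t))/s$.

Define $t\prec t'$ inductively by two rules, where $\preceq$ means "$\prec$ or equal".

- $t\prec u^\uparrow$ whenever $v(t)<v(u^\uparrow)$.
- $\langle t_1,\dots,t_s\rangle\prec\langle t'_1,\dots,t'_s\rangle$ if both are terms, $t_i\preceq t'_i$ for all $i$, and $t_i\prec t'_i$ for some $i$.

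This relation is decidable, and $t\prec t'$ implies $v(t)<v(t')$. It is transitive, by induction on the last of the three terms involved.

Put $S(K)=(2K^2)^{2K^3}$.

**Lemma 11.** Let $K\ge2$ be an integer and $v(t)\le K$. There is a term $t^*\succeq t$ of size at most $S(K)$ with $v(t^*)\le v(t)+1/K$.

**Proof.** Let $\varepsilon=1/(2K^2)$. Put $\mathbf1^*=\mathbf1$ and $(u^\uparrow)^*=(u^*)^\uparrow$. For $t=\langle t_1,\dots,t_s\rangle$ there are three cases.

1. Some slack $q_i$ is less than $\varepsilon$. Put $t^*=(t_i^*)^\uparrow$.
2. All slacks are at least $\varepsilon$, and $\langle t_1^*,\dots,t_s^*\rangle$ is a term. Let it be $t^*$.
3. All slacks are at least $\varepsilon$, but $v(t_i^*)+1\le1+(\sum_jv(t_j^*)-1)/s$ for some $i$. Put $t^*=(t_i^*)^\uparrow$.

In cases 1 and 3, $v(t^*)\ge v(t_i)+1>v(t)$. So $t\preceq t^*$ holds in all cases, by induction.

Next, $v(t^*)-v(t)\le2\varepsilon v(t)$, again by induction. The operation $\uparrow$ does not change the error. In cases 2 and 3, the error is at most the average error of the children. In case 1, it is at most
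$$q_i+2\varepsilon v(t_i)\le\varepsilon+2\varepsilon(v(t)-1+\varepsilon)\le2\varepsilon v(t).$$
Thus the total error is at most $1/K$.

Finally, each recursive call lowers the value by at least $\varepsilon$. In cases 2 and 3 this holds because $v(t)-v(t_i)=1-q_i$ is the sum of the other slacks. So $t^*$ has depth less than $K/\varepsilon$. Its arities are at most $1/\varepsilon$, which gives the bound on its size. $\Box$

### 5.2 From gaps to teams

**Lemma 12.** Let $x$ have a $K$-gap, where $K\ge\max(x,2)$, and let $k=(2^{S(K)})!$. Then $(k,\lfloor kx\rfloor)$ covers $x$.

**Proof.** Let $Y$ be the finite set of values of terms of size at most $S(K)$. Let $Z$ be the set of those $z\in X\cap[1,x]$ that have a $K$-gap. Rounding cannot raise such a $z$, so $Z\subseteq Y$ by Lemma 11. Hence $kz$ is an integer for each $z\in Z$.

A *walk* is a finite nondecreasing sequence in $X$ with steps at most $1/K$. A walk cannot pass beyond $x$, or beyond a point of $Z$, if it starts at or below that point.

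Every $y\in X\cap[1,x]$ starts a walk that ends in $Z$. Indeed, while the current point is not in $Z$, we can make a positive step and then a rounding step into $Y$. This must stop because $Y$ is finite. The endpoint $\bar y$ is the least element of $Z$ that is at least $y$.

Let $y=\psi(y_1,\dots,y_s)\le x$ with $y_i\in X$. Move the $y_i$, one at a time, along their walks. The values of $\psi$ form a walk starting at $y$. Therefore $\psi(\bar y_1,\dots,\bar y_s)\le\bar y$.

Since $k\bar y$ is an integer, Lemma 1 and induction on $T$ give $n_k(T)\le k\,\overline{x(T)}\le kx$ whenever $x(T)\le x$. $\Box$

### 5.3 Ranks

The *anchors* of a term form a multiset. The term $\mathbf1$ has none, $u^\uparrow$ has the single anchor $v(u)$, and a bracket has the anchors of all its children. Every anchor of $t$ is at most $v(t)-1$.

**Lemma 13.** Let $v(t)<y+1$.

(a) At most one anchor of $t$ is at least $y-\frac12$.

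(b) If $y=2-1/r$ and the anchors of $t$ are the numbers $2-1/r_i$, then $\sum r_i<r$.

**Proof.** (a) Two such anchors would lie under different children of some bracket. These children have values at least $y+\frac12$. The bracket then has value at least $y+1$, which is impossible.

(b) Write $h(t)=\sum r_i$. We show by induction that $v(t)\ge3-1/h(t)$ whenever $v(t)<3$ and $h(t)>0$. This implies (b).

For $t=u^\uparrow$ there is equality. For a bracket, let $h_1\ge\dots\ge h_c$ be the positive values of $h$ on its children. If $h_2\ge2$, then $v(t)\ge\psi(\frac52,\frac52)=3$. So $h_2=\dots=h_c=1$, and
$$v(t)\ge\psi\Bigl(3-\frac1{h_1},2,\dots,2\Bigr)=3-\frac1{ch_1}\ge3-\frac1{h_1+c-1}.\qquad\Box$$

For $y\in X$, let $\mathrm{Max}(y)$ be the set of $\prec$-maximal terms among those of value at most $y$.

**Lemma 14.** Let $y$ have a $K$-gap, where $K\ge\max(y,2)$. Then all members of $\mathrm{Max}(y)$ have size at most $S(K)$. For every term $t$ of value at most $y$ there is a $t'\in\mathrm{Max}(y)$ with $t\preceq t'$.

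**Proof.** By Lemma 11 and the gap, there is a term $t'\succeq t$ of size at most $S(K)$ and value at most $y$. This proves the first assertion. Among the finitely many such $t'$, take one of largest value. It is maximal, by transitivity and another use of Lemma 11. $\Box$

We now define ordinals $R(y)$ for $y\in X$, by recursion on $\lfloor y\rfloor$. The *rank* of a term is
$$\rho(t)=\bigoplus_{w\text{ an anchor of }t}R(w).$$
Below $2$, put $R(2-1/r)=r$. For $y\ge2$, put
$$o(y)=\bigoplus_{t\in\mathrm{Max}(y)}\omega^{\rho(t)},\qquad R(y)=\Omega_{\lfloor2y\rfloor}\cdot o(y),$$
where
$$\Omega_4=\omega,\qquad\Omega_{j+1}=\Omega_j\cdot o\Bigl(\frac{j+1}2\Bigr)\cdot\omega.$$
Each $\Omega_j$ is a power of $\omega$.

The definition of $R(y)$ requires gaps after the points of $X\cap[2,y]$, and at no other points. The next two lemmas hold on any initial segment of $X$ on which these gaps exist, and for terms whose anchors lie in that segment. The induction in Theorem 2 supplies the gaps as they are needed.

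**Lemma 15.** The map $o$ is strictly increasing, and $t\prec t'$ implies $\rho(t)<\rho(t')$.

**Proof.** By induction on $n\ge2$, we prove both assertions for values below $n+1$.

*Ranks.* The natural sum is strictly monotone, so it suffices to treat $t\prec u^\uparrow$. Put $y=v(u)<n$. We need $\rho(t)<R(y)$. For $y<2$ this is Lemma 13(b).

Otherwise let $j=\lfloor2y\rfloor$. By the inductive assumption, $o$ is increasing up to $y$. Hence $R(w)<\Omega_j$ for all $w<j/2$, and the anchors below $j/2$ together contribute less than $\Omega_j$. If there are no others, we are done. Otherwise, by Lemma 13(a), there is exactly one other anchor $w$, and $j/2\le w<y$. Then
$$\rho(t)<\Omega_j(o(w)+1)\le\Omega_j\,o(y)=R(y).$$

*The map $o$.* Let $2\le y<y'<n+1$. A term of value $y'$ belongs to $\mathrm{Max}(y')\setminus\mathrm{Max}(y)$, so this set is nonempty. By Lemma 14, each $t\in\mathrm{Max}(y)\setminus\mathrm{Max}(y')$ satisfies $t\prec t'$ for some $t'$ in that set. Then $\rho(t)<\rho(t')$. So all summands lost in passing from $o(y)$ to $o(y')$ are smaller than the largest summand gained. Hence $o(y)<o(y')$. $\Box$

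Fix an integer $r\ge2$, and define
$$y_m=m+1-\frac1r,\qquad\theta_0=1,\qquad\theta_1=2r+1,\qquad\theta_{m+1}=\omega^{\theta_m}\quad(m\ge1).$$
Note that $\theta_m<\omega_m$ for $m\ge1$.

**Lemma 16.** If $m\ge2$ and $v(t)<y_m$, then $\rho(t)<\theta_{m-1}\le\omega^{\theta_{m-2}}$.

**Proof.** For $m=2$, Lemma 13(b) gives $\rho(t)<r$. It follows that $o(y)<\omega^r$ for $2\le y<y_2$. For such $y$, the factor $\Omega_{\lfloor2y\rfloor}$ is at most $\omega^{r+1}$. Hence $R(y)<\omega^{2r+1}=\theta_2$ for all $y<y_2$.

Let $m\ge3$, and assume that $R(y)<\theta_{m-1}$ for $y<y_{m-1}$. The ordinals below $\theta_{m-1}$ are closed under natural sums. So $\rho(t)<\theta_{m-1}$ when $v(t)<y_m$, and $o(y)<\theta_m$ when $2\le y<y_m$. The ordinals below $\theta_m=\omega^{\omega^{\theta_{m-2}}}$ are closed under products. Hence $R(y)<\theta_m$ for $y<y_m$, which continues the induction. $\Box$

### 5.4 The length of gaps

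Let $\gamma_1=3$ and $\gamma_m=\gamma_{m-1}+1+\theta_{m-2}+1$. Thus $\gamma_2=6$, $\gamma_3=2r+9$, and $\gamma_m=\theta_{m-2}+1$ for $m\ge4$. In all cases $|\gamma_m|\le2r+m+6$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $m\ge1$, $r\ge2$ and $M\ge C(m+r)$. Let $x\in[1,y_m)$ have denominator at most $M$. Then:

(a) $x$ has an $F_{\gamma_m}(M)$-gap.

(b) $x$ is covered by a pair $(k,kx)$ with $kx\le F_{\gamma_m+1}(M)$. Consequently, $\tau(1/x)\le F_{\gamma_m+1}(M)$.

**Proof.** Choose $C\ge10$ so that, from $C$ on, $F_3$ exceeds the finitely many elementary functions occurring below. By (H2), the same then holds for every $F_\gamma$ with $\gamma\ge3$. We prove (a) by induction on $m$.

*Base case.* For $m=1$, the next point of $X$ after $x$ has denominator at most $r$. Its distance from $x$ is at least $1/(rM)>1/F_3(M)$.

*Inductive case.* Let $m\ge2$ and $\gamma=\gamma_{m-1}$. By the inductive assumption, $R$ is defined below $y_{m-1}$. Hence $\rho$ is defined on terms of value below $y_m$.

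**Claim.** If $w\in X\cap[1,y_{m-1})$ has denominator at most $B$, where $B\ge M$, then $|R(w)|\le F_\gamma^{(3\lfloor w\rfloor)}(B)$.

**Proof.** By induction on $i=\lfloor w\rfloor$. For $i=1$, $R(w)$ is the denominator of $w$.

For $i\ge2$, $R(w)$ is a product of at most $4m$ factors. Each is either $\omega$ or $o(y)$, where $y\le w$ has denominator at most $B$. Such a $y$ has a $K$-gap for $K=F_\gamma(B)$.

By Lemma 14, $\mathrm{Max}(y)$ has at most $4^{S(K)}$ members, each with at most $S(K)$ anchors. These anchors have integer part at most $i-1$ and denominator at most $2^{S(K)}\le F_\gamma^{(2)}(B)$. Their $R$-values therefore have size at most $A=F_\gamma^{(3i-1)}(B)$. Hence
$$|o(y)|\le4^{S(K)}(1+S(K)A)\le A^2,$$
and $|R(w)|\le A^{8m}\le A^{8A}\le F_\gamma(A)$. $\Box$

Let $K\ge M$, and let $t$ have size at most $S(K)$ and value below $y_m$. The claim, with $B=F_\gamma(K)$, gives
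$$|\omega^{\gamma+1}(\rho(t)+1)|\le K\bigl(S(K)F_\gamma^{(3m-2)}(K)+1\bigr)<F_\gamma^{(3m)}(K)\le F_{\gamma+1}(K).\tag{7}$$

Put $K_0=F_{\gamma+1}(M)$ and $K_{j+1}=F_{\gamma+1}(K_j)$. Suppose that, for some $\ell\ge0$, a term $t_{\ell+1}$ has value in $(x,x+1/K_\ell]$. For $j=\ell,\dots,0$, let $t_j$ be the rounding of $t_{j+1}$ given by Lemma 11 with parameter $K_j$. Since $K_{j+1}\ge2K_j$ and $y_m-x\ge1/(rM)$, we have
$$x<v(t_j)\le x+2/K_j<y_m.$$
Comparing denominators gives
$$v(t_j)-x\ge\frac1{M2^{S(K_j)}}>\frac2{K_{j+1}}.$$
So $t_j\ne t_{j+1}$ for $j<\ell$. Write $\rho_j=\rho(t_j)$ and $\rho_{-1}=\omega^{\theta_{m-2}}$. By Lemmas 15 and 16,
$$\rho_{-1}>\rho_0>\dots>\rho_\ell.$$

We bound this sequence by the usual argument for descending sequences of controlled size [5]. Let $W_j=H_{\omega^{\gamma+1}\rho_{j-1}}(K_{j+1})$. For $0\le j\le\ell$, (7), (H2) and (H3) give
$$W_j\ge H_{\omega^{\gamma+1}(\rho_j+1)}(K_{j+1})=H_{\omega^{\gamma+1}\rho_j}(K_{j+2})=W_{j+1}.$$
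Therefore $K_{\ell+2}\le W_0=F_\beta(K_1)$, where $\beta=\gamma+1+\theta_{m-2}$. The number $W_0$ does not depend on $\ell$ or on the term.

Now take the least $\ell$ with $K_{\ell+2}>W_0$. For this $\ell$ the supposition fails, so $x$ has a $K_\ell$-gap. Moreover,
$$K_\ell\le W_0\le F_\beta^{(3)}(M)\le F_{\beta+1}(M)=F_{\gamma_m}(M).$$
This proves (a).

For (b), apply Lemma 12 with $K=F_{\gamma_m}(M)$. The resulting $k$ is divisible by the denominator of $x$. It satisfies $kx\le F_3(K)\le F_{\gamma_m+1}(M)$. Lemma 4 then gives the bound on $\tau$. $\Box$

## 6 Team size and density

**Theorem 3.** For all sufficiently large $n$,
$$F_{\epsilon_0}(n-3)\le\tau(1/n)\le F_{\epsilon_0}(n-2).$$
For $n\ge15$, the lower bound holds for every $p\le1/n$, even if the simulating team need not be Popperian.

**Proof.** The lower bound follows from Lemma 3 and the second case of Theorem 1.

For the upper bound, use Theorem 2 with $x=m=n$, $r=2$ and $M=C(n+2)$. The ordinal $\theta=\theta_{n-2}$ is below $\omega_{n-2}$, and its coefficients are at most $5$. For large $n$ we have $M\le F_{\theta+2}(n-2)$. By (H2) and (H3),
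$$F_{\gamma_n+1}(M)=F_{\theta+2}(M)\le F_{\theta+3}(n-2)\le F_{\omega_{n-2}}(n-2)=F_{\epsilon_0}(n-2).\tag{8}$$
$\Box$

**Theorem 4.** Let $m\ge1$ and $0\le p_0<1$. The following are equivalent.

1. For some $\gamma<\omega_m$, we have $\tau(a/b)\le F_\gamma(b)$ for all but finitely many reduced fractions $a/b\in(p_0,1]$.
2. $p_0>1/(m+3)$.

In particular, $\tau$ has a primitive recursive bound on $(p_0,1]$ if and only if $p_0>1/4$.

**Proof.** If $p_0>1/(m+3)$, choose $r$ with $1/p_0<y_{m+2}$. Theorem 2 applies, and $\gamma_{m+2}+1<\omega_m$.

Otherwise let $n=m+3$ and $p=1/(n-2^{-2^M})>p_0$. The denominator of $p$ is at most $n2^{2^M}$. By Lemma 3 and Theorem 1, $\tau(p)>F_{\omega_m}(M)$ for large $M$. This eventually exceeds $F_\gamma(n2^{2^M})$ for each $\gamma<\omega_m$. $\Box$

**Theorem 5.** Let $d(n)$ be the supremum of the lengths of the intervals in $[\frac1{n+1},\frac1n]$ that contain no point of $\mathcal A$. For all sufficiently large $n$,
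$$\frac1{F_{\epsilon_0}(n-2)}\le d(n)\le\frac1{F_{\epsilon_0}(n-3)}.$$

**Proof.** By Lemma 5, every $x\ge n$ lies below a centre at distance at most $2^{-2^{n-2}}$. Lemmas 6 and 9, with $M=n-3$, give $g(x)\le1/F_{\epsilon_0}(n-3)$. The map $x\mapsto1/x$ does not increase lengths, so the upper bound follows.

With the parameters of (8), the number $n$ has a $K$-gap for $K=F_{\gamma_n}(M)$. The image of this gap has length at least $1/(K(n+1)^2)\ge1/F_{\gamma_n+1}(M)$. Now apply (8). $\Box$

## 7 Unprovability

Let $\mathrm{TEAM}(p_0)$ be the following statement.

> For every rational $p\in(p_0,1]$ and every Popperian probabilistic machine $L$, there is a Popperian team with success ratio at least $p$ that learns every recursive function which $L$ learns with probability at least $p$.

Machines and functions are given by indices, so this is a sentence of arithmetic. "With probability at least $p$" means that, for each $p'<p$, finitely many pairwise incompatible coin sequences of total probability above $p'$ lead to correct conjectures.

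We write TEAM for $\mathrm{TEAM}(0)$. The proof below applies equally to the stronger form in [2], where the ratio is exactly $p$ and the team size depends only on $p$.

**Theorem 6.**

(a) Over $I\Sigma_1$, the statements TEAM, COL and $1\text{-Con}(\mathrm{PA})$ are equivalent. In particular, TEAM and COL are true and unprovable in PA.

(b) For each $m\ge1$, $\mathrm{TEAM}(1/(m+3))$ is equivalent over $I\Sigma_1$ to $1\text{-Con}(I\Sigma_m)$.

(c) For $m\ge1$, $I\Sigma_m$ proves $\mathrm{TEAM}(p_0)$ if and only if $p_0>1/(m+3)$.

**Proof.** Trees, terms and ordinal notations are finite objects. We check that the preceding arguments work in $I\Sigma_1$. This theory also proves $\Pi_1$-induction, $\Sigma_1$-collection and bounded $\Sigma_1$-comprehension [14].

*The reduction to trees.* Lemma 3 uses induction along a finite tree for the $\Sigma_1$ statement that a search ends. In Lemma 4, the finite table $\nu$ exists by bounded comprehension. The assignments are defined by primitive recursion from a total computable function. The last step needs a stage by which all wrong programs issued by the team on $f$ have been refuted. Comprehension and collection provide this stage.

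*From teams to totality.* Let $n,M,x$ be as in Theorem 1. Suppose that $(k,N)$ covers $x$ and $N\le kx$. We claim that the computation in Lemma 9 ends within $k$ stages.

Otherwise, stop the proof of that lemma after $k$ stages. At that point $j\ge k$, so $\delta_j<1/(k+1)$. We need Lemmas 6 and 8 only for one point at a time. Each computes a new point from the current one. Each also converts a tree with value just above the new point into a tree with value at least as close above the current point.

These constructions, and those of Lemmas 5 and 7, are primitive recursive. Starting from $x-\eta$, they produce a tree with value in $(x-\eta,\ x-\eta+\delta_j]$. Lemma 10 then produces a tree showing that $(k,N)$ does not cover $x$. This contradiction proves the claim. So $F_{\omega_{n-3}}(M)$ is defined.

By Lemma 3, TEAM implies COL. Taking $x=n$ and $M=n-3$, we see that COL implies the totality of $F_{\epsilon_0}$. Taking $n=m+3$ and $x=n-2^{-2^M}$, we see that $\mathrm{TEAM}(1/(m+3))$ implies the totality of $F_{\omega_m}$. Small arguments are covered by (A3).

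*From totality to teams.* Assume that $F_{\gamma_m+1}$ is total. By (A3), so are the functions with smaller indices. Read Theorem 2(a) as saying that, if $F_{\gamma_m}(M)=K$, then $x$ has a $K$-gap. This is a $\Pi_1$ statement, so the induction over the levels up to $m$ is available.

In the inductive step, each required set $\mathrm{Max}(y)$ is found by a finite search, using Lemma 14. The value $R(w)$ is computed by a recursion of depth less than $m$. As in the Claim, all its arguments have denominators at most $F_\gamma^{(2m)}(B)$. So $\Sigma_1$-induction on the depth shows that it terminates. Lemmas 15 and 16 and the Claim then need only $\Pi_1$-induction. The sequence $W_j$ is finite, and no well-foundedness assumption is used.

In Lemma 12, the set $Z\subseteq Y$ exists by bounded comprehension. The existence of the walks follows by $\Sigma_1$-induction down the finite set $Y$. Thus Theorem 2 and Lemma 4 give a covering pair and a team for every $x<y_m$.

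Hence totality of $F_{\epsilon_0}$ implies TEAM. Since $\gamma_{m+2}+1<\omega_m$ for all $r$, totality of $F_{\omega_m}$ implies $\mathrm{TEAM}(1/(m+3))$. Parts (a) and (b) now follow from (A1) and (A2).

If $p_0>1/(m+3)$, a single $r$ suffices, and $I\Sigma_m$ proves the required totality by (A1). If $p_0\le1/(m+3)$, then $\mathrm{TEAM}(p_0)$ implies the totality of $F_{\omega_m}$, which $I\Sigma_m$ does not prove. This gives (c). $\Box$

The table summarizes how the strength of the team theorem grows as the probabilities decrease.

| Probabilities | Equivalent totality statement | Equivalent consistency statement |
|---|---|---|
| $(1/4,1]$ | $F_\omega$ is total | $1\text{-Con}(I\Sigma_1)$ |
| $(1/5,1]$ | $F_{\omega^\omega}$ is total | $1\text{-Con}(I\Sigma_2)$ |
| $(1/(m+3),1]$ | $F_{\omega_m}$ is total | $1\text{-Con}(I\Sigma_m)$ |
| $(0,1]$ | $F_{\epsilon_0}$ is total | $1\text{-Con}(\mathrm{PA})$ |

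## 8 Conclusion

The ordinal $\epsilon_0$ entered the study of PFIN as the order type of its probability hierarchy. We have shown that it also measures the number of machines needed to remove randomness without loss, and the amount of induction needed to prove that this is possible. From $1/4$ on, each step from $1/n$ to $1/(n+1)$ costs exactly one more quantifier in the induction formulas.

Several questions remain.

1. Where between $F_{\epsilon_0}(n-3)$ and $F_{\epsilon_0}(n-2)$ does $\tau(1/n)$ lie? What is the exact value of $\tau(1/3)$?
2. Is there a natural hereditary class of graphs for which the analogue of COL for ordinary fractional colourings is true and unprovable in PA?
3. Variants of the fusible numbers have order types beyond $\epsilon_0$ [6]. Does some natural learning criterion have a team theorem of correspondingly greater strength?
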